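# Hindsight Without a Model: A Factor-of-Two Threshold for Unbiased Policy Gradients in Ergodic POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior value functions are unbiased baselines for policy gradient methods when the agent's model reproduces the behavior of the environment exactly. We show that one integer, correct to within a factor of two, can replace this model. Consider a reactive policy in a finite, time-homogeneous POMDP, and an upper bound $m$ on the POMDP's rank (generically, its number of states). From $m$ and two episodes of length $T$, we construct a hindsight baseline that is exactly unbiased in every POMDP of rank at most $m$. If the POMDP is ergodic and $m$ is less than twice its stationary rank, the gradient estimator has variance $O(T)$ instead of the usual $O(T^2)$. With noisy rewards, a nonzero score and a fully supported initial distribution, this is sharp: no estimator unbiased on the class has variance $o(T)$, and once $m$ reaches twice the stationary rank, every such estimator has variance $\Omega(T^2)$. Below the threshold, we also estimate the average-reward gradient without bias, with finite variance and in finite expected time. The constants depend on the POMDP and may be large. When $m$ equals the stationary rank, a suitably tuned variant has polynomial cost and polynomial constants.

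## 1. Introduction

A policy gradient agent learns by comparing the return that followed an action with a baseline. In a long episode, most of that return has little to do with the action, so the comparison is mostly noise. Nota et al. (2021) showed that hindsight can remove some of this noise without introducing bias. Their *posterior value function* infers earlier hidden states from the finished episode, and the inference need not use the true model of the environment. Their guarantee does, however, require a model that gives exactly the right probability to every history. Finite experience does not provide such a model. What must an agent really know in order to use hindsight without bias?

For example, suppose that two drivers leave home by different streets and want to know which street is faster. If they later find themselves side by side at a red light, they can stop their watches, since any further difference between their trips is luck. This reasoning uses no model of traffic, but the drivers must be able to see that they have met. Under partial observability they cannot. Two episodes may look alike for a long time while their hidden states differ, and treating resemblance as a meeting introduces bias.

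We construct observable statistics that act exactly like a meeting of the hidden states. They take both signs and depend on the dynamics only through a bound $m$ on the rank. We use them to build an unbiased baseline from two episodes, however many hidden states there are. In finite, time-homogeneous, ergodic environments, it brings the variance of the gradient estimator down to order $T$ whenever $m$ is less than twice the stationary rank. Under mild nondegeneracy conditions, we prove that neither this order nor the factor of two can be improved by any estimator. We then treat the average-reward objective, show when a suitable $m$ can be learned, and give a polynomial-time variant for the case in which $m$ is exact.

## 2. Background and Notation

Fix finite sets of observations $\mathcal O$, actions $\mathcal A$, and rewards $\mathcal R\subset[-1,1]$. A *partially observable Markov decision process* (POMDP), $M$, has a finite state set $\mathcal S\subseteq\mathcal O\times\mathcal Z$, an initial distribution $d_0$, a transition function $P(s,a,s')$, and a reward distribution $p(r|s,a)$. The agent sees the component $O_t$ of $S_t=(O_t,Z_t)$. Given $S_t$ and $A_t$, the reward $R_t$ and the next state are drawn independently. Neither $P$ nor $p$ depends on time. An *episode* consists of the first $T$ steps of this process, and the clock is not part of the state.

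Actions are drawn from a differentiable *reactive* policy, $\pi_\theta(O_t,A_t)>0$. The return is $G_t=\sum_{j=t}^{T-1}R_j$, and the objective is $J(\theta)=\mathbb E[G_0]$. The variance of a random vector is the trace of its covariance matrix.

### 2.1. Policy Gradients and Baselines

Let $\psi_t=\nabla\ln\pi_\theta(O_t,A_t)$ be the *score*. It has mean zero given the past, and its norm is at most some $\psi_{\max}$. By the policy gradient theorem (Sutton et al., 1999),

$$\nabla J(\theta)=\mathbb E\Big[\sum_{t<T}\psi_tG_t\Big].$$

A baseline $B_t$ is unbiased if $\mathbb E[\psi_tB_t]=0$. We use a second, independent episode, whose variables carry primes, and write $D_j=R_j-R'_j$. The *leave-one-out* baseline $B_t=G'_t$ (Kool et al., 2019) is unbiased in every POMDP.

### 2.2. The Rank of a POMDP

At each step the agent records the symbol $X_t=(O_t,A_t,R_t)\in\mathcal X$. For a word $u=x_1\cdots x_k$, let $\Pr(u)$ be the probability that the process begins with $u$. A *representation* of dimension $d$ consists of real $d\times d$ matrices $N_x$ and vectors $\alpha,\omega$ such that, for every word,

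$$\Pr(u)=\alpha^\top N_u\,\omega,\qquad N_u:=N_{x_1}\cdots N_{x_k}.$$

We write $N_*=\sum_xN_x$. The *rank*, $\operatorname{rk}(M)$, is the smallest possible $d$. It is the notion of dimension used for predictive state representations (Singh et al., 2004).

We need two standard facts (Carlyle & Paz, 1971; Berstel & Reutenauer, 2011). The rank equals the rank of the *Hankel matrix* $[\Pr(uv)]_{u,v}$. In a representation of minimal dimension, the vectors $N_u^\top\alpha$ span the whole space, as do the vectors $N_v\omega$.

The states give a representation, so $\operatorname{rk}(M)\le|\mathcal S|$. Changing $\theta$ only rescales each $N_x$, so the rank does not depend on $\theta$. We let $\mathcal M_m$ be the class of POMDPs of rank at most $m$. It contains every POMDP with at most $m$ states.

### 2.3. Ergodic and Noisy POMDPs

We call $M$ *ergodic* if its state chain under $\pi_\theta$ is irreducible and aperiodic. In this case, let $\bar M$ be the same POMDP started from the stationary distribution $\mu$. Bars on $\Pr$ and $\mathbb E$ refer to $\bar M$. The *stationary rank* is

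$$\rho(M):=\operatorname{rk}(\bar M).$$

Since $\overline{\Pr}(u)=\lim_j\alpha^\top N_*^jN_u\omega$, we have $\rho(M)\le\operatorname{rk}(M)$.

If $|\mathcal R|\ge2$, then $\rho(M)=\operatorname{rk}(M)=|\mathcal S|$ for almost every $(P,p)$. Indeed, the stationary Hankel minors are rational functions of $(P,p)$. One of order $|\mathcal S|$ is nonzero for a deterministic cycle in which exactly one state pays a distinguished reward.

We call $M$ *noisy* if $|\mathcal R|\ge2$, every $p(r|s,a)$ is positive, and the score is not identically zero on $\mathcal S\times\mathcal A$. Only our lower bounds use this condition.

## 3. Meeting Probes

Suppose first that states are observable, and let $f$ indicate that the two episodes are in the same state at time $k$. Then $fD_j$ has conditional mean zero for every $j\ge k$, because the two futures are exchangeable after a meeting. We ask for this exchangeability directly.

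A *probe* is a finitely supported real function $F(u,v)$ on pairs of words. Given matrices $(N_x)$, set

$$N_F:=\sum_{u,v}F(u,v)\,N_u\otimes N_v.$$

We call $F$ an *$m$-probe* if, for every $d\le m$, all real $d\times d$ matrices $(N_x)$, and all vectors $y,z$,

$$N_F\,(y\otimes z-z\otimes y)=0. \tag{1}$$

This condition does not mention the environment. To be useful, a probe must also have a nonzero *mean*, $\sum_{u,v}F(u,v)\overline{\Pr}(u)\overline{\Pr}(v)$, which plays the role of the probability of meeting.

**Theorem 1.** *Let $M\in\mathcal M_m$ be ergodic, with $m<2\rho(M)$. Then some $m$-probe supported on words of length at most $L:=2m^4$ has nonzero mean in $M$.*

*Proof.* See Supplement A. □

The idea is a pigeonhole argument. The probe sends both episodes through $\lfloor m/2\rfloor+1$ checkpoints. Its signs cancel every contribution in which two different checkpoints use the same hidden direction. With only $m$ directions available, the checkpoints cannot all have two, so the episodes share a direction at one of them. The agent never learns at which checkpoint this happens, and it does not need to.

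To apply probes to data, take a basis of the $m$-probes supported on words of length at most $L$. These probes are the solutions of a linear system that depends only on $m$ and $\mathcal X$. Stack the basis into a vector-valued probe $\vec F$, scaled so that $\sum_{u,v}\|\vec F(u,v)\|\le1$. Let $I_k(u,v)$ indicate that, from time $k$, the first episode reads $u$ and the second reads $v$. For $j\ge k+L$, define

$$f_k:=\sum_{u,v}\vec F(u,v)I_k(u,v),\qquad c_{k,j}:=\sum_{u,v}\vec F(u,v)I_k(u,v)\big(R_{j-L+|u|}-R'_{j-L+|v|}\big).$$

Thus $\|f_k\|\le1$, and $c_{k,j}$ is $f_kD_j$ up to bounded shifts in time. Let $\mathcal F_k$ be generated by the symbols of both episodes before time $k$.

**Lemma 1.** *For every $M\in\mathcal M_m$, we have $\mathbb E[c_{k,j}|\mathcal F_k]=0$. This remains true if a fixed number of initial steps is deleted from one episode.*

*Proof.* Take a representation of dimension at most $m$. Let $y=N_*^{j-k-L}\sum_xr(x)N_x\omega$, where $r(x)$ is the reward in $x$. On the event that the episodes begin with the length-$k$ words $u_0$ and $v_0$, the coordinate of $c_{k,j}$ belonging to $F$ integrates to

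$$(\alpha^\top N_{u_0}\otimes\alpha^\top N_{v_0})\,N_F\,(y\otimes\omega-\omega\otimes y)=0.$$

Deleting $h$ initial steps only replaces one $\alpha^\top$ by $\alpha^\top N_*^h$. □

## 4. The Paired Policy Gradient Estimator

The agent does not know which probes have nonzero mean, so it estimates their means as it goes. Starting from a time $\tau$, divide the future into *stages*. Stage $i\ge1$ is the interval $[\tau+\ell_{i-1},\tau+\ell_i)$, where $\ell_i=Li(i+1)$. It consists of $2i$ consecutive windows of length $L$.

Let $f^{(1)}_{\tau,i}$ be the average of $f_k$ over the starting times of the first $i$ windows. Let $f^{(2)}_{\tau,i}$ and $c^{(2)}_{\tau,i,j}$ be the averages of $f_k$ and $c_{k,j}$ over the last $i$ windows. Set $\Gamma_{\tau,0}=1$ and

$$\Gamma_{\tau,i}:=\Gamma_{\tau,i-1}\big(1-\langle f^{(1)}_{\tau,i},f^{(2)}_{\tau,i}\rangle\big),$$

$$D_{\tau,j}:=D_j-\sum_{i\ge1:\ \tau+\ell_i\le j}\Gamma_{\tau,i-1}\,\langle f^{(1)}_{\tau,i},c^{(2)}_{\tau,i,j}\rangle. \tag{2}$$

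Apart from the time shifts, (2) multiplies $D_j$ by one discount factor for each completed stage. These factors are computed from the data, lie in $[0,2]$, and may exceed one.

Finally, let $K=\lceil\sqrt T\rceil$. Put $\tau(t,j)=t+1$ if $j<t+2K$, and $\tau(t,j)=t+K$ otherwise. The delay for distant rewards keeps the time shifts from accumulating at the end of the episode. The *paired estimator* is

$$\hat g:=\sum_{t<T}\psi_t\,(G_t-B_t),\qquad G_t-B_t:=\sum_{j=t}^{T-1}D_{\tau(t,j),j}. \tag{3}$$

**Theorem 2.** *For every $M\in\mathcal M_m$, every $\theta$, and every $T$, we have $\mathbb E[\hat g]=\nabla J(\theta)$.*

*Proof.* By independence, $\mathbb E[\psi_tG'_t]=0$. Every other term of $\psi_tB_t$ is a coordinate of some $c_{k,j}$ multiplied by an $\mathcal F_k$-measurable vector. Lemma 1 applies. □

**Theorem 3.** *Let $M\in\mathcal M_m$ be ergodic, with $m<2\rho(M)$. There is a constant $C$, depending on $M$, $\theta$ and $m$, such that for all $t<T$,*

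$$\mathbb E\big[(G_t-B_t)^2\big]\le C\qquad\text{and}\qquad\operatorname{Var}(\hat g)\le CT.$$

*Proof.* See Supplement B. □

For comparison, consider the posterior value function of the true model. In an ergodic POMDP, the values of different states at the same time differ by at most a constant, so this baseline has bounded variance. If $M$ is noisy, $\operatorname{Var}(G_t)$ grows linearly in $T-t$, and therefore so does the variance of the posterior advantage estimator. The advantage estimator in (3) stays bounded.

### 4.1. The Factor-of-Two Threshold

One might suspect that the condition $m<2\rho(M)$ is an artifact of the pigeonhole argument. The next theorem shows that it is not. It covers all estimators, including those designed with full knowledge of the POMDP at which their variance is measured.

**Theorem 4.** *Let $M\in\mathcal M_m$ be ergodic and noisy. There are constants $c>0$ and $T_0$, depending on $M$ and $\theta$, with the following property. Let $T\ge T_0$, and let $\tilde g$ be any function of $n$ independent episodes that is unbiased for $\nabla J(\theta)$ in every ergodic member of $\mathcal M_m$. Then, in $M$:*

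1. *$\operatorname{Var}(\tilde g)\ge cT/n$.*
2. *If $m\ge2\operatorname{rk}(M)$, then $\operatorname{Var}(\tilde g)\ge cT^2/n$.*
3. *If $m\ge2\rho(M)$ and $d_0$ has full support, then $\operatorname{Var}(\tilde g)\ge c^nT^2$.*

*Proof.* See Supplement C. □

Informally, a bound of twice the rank leaves room for a hidden second copy of the world. This copy pays slightly different rewards, and the agent's actions influence when it is entered. An estimator that is unbiased in such a world must stay sensitive to the effect of every action on every later reward.

Let $V_m(M,T)$ be the infimum of the variance in $M$ over all two-episode estimators that are unbiased throughout $\mathcal M_m$.

**Corollary 1.** *Let $M\in\mathcal M_m$ be ergodic and noisy, and let $d_0$ have full support. As $T\to\infty$,*

$$V_m(M,T)=\begin{cases}\Theta(T)&\text{if }m<2\rho(M),\\ \Theta(T^2)&\text{if }m\ge2\rho(M).\end{cases}$$

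*Proof.* Theorems 2–4 give everything except the quadratic upper bound. The leave-one-out baseline attains that bound, as shown at the end of Supplement B. □

For instance, in almost every POMDP with ten states, knowing that there are at most nineteen allows linear variance. Knowing only that the rank is at most twenty forces quadratic variance.

### 4.2. The Average-Reward Setting

Let $\bar J(\theta)=\lim_j\mathbb E[R_j]$. Baxter & Bartlett (2001) remarked that estimating its gradient without bias seems difficult, if not impossible, when no recurrent state can be recognized. Probes can take the place of that state.

**Theorem 5.** *Suppose that the agent can start independent episodes and choose their lengths. There is a procedure, using only $m$, the policy and these episodes, with the following property. In every ergodic $M\in\mathcal M_m$ with $m<2\rho(M)$, it uses a finite expected number of steps and returns an unbiased estimate of $\nabla\bar J(\theta)$ with finite variance.*

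*Proof.* See Supplement D. □

## 5. Learning and Computing the Baseline

Unlike the probabilities in a model, an integer can be learned exactly. Given a pilot trajectory of length $n$, form the matrix of empirical frequencies of the words $uv$ with $|u|,|v|\le\ln\ln n$. Let $\hat\rho$ count its singular values above $n^{-1/4}$, and set $m=2\hat\rho-1$.

**Theorem 6.** *Let $M$ be ergodic, with $\operatorname{rk}(M)<2\rho(M)$. With probability tending to one as $n\to\infty$, we have $\operatorname{rk}(M)\le m<2\rho(M)$.*

*Proof.* See Supplement E. □

The rank hypothesis holds for almost every POMDP, and for every ergodic POMDP started from stationarity. After a successful pilot, all estimates (3) from fresh episodes are exactly unbiased, for every horizon and every $\theta$.

The basis used in Section 3 is enormous. When $m$ equals the stationary rank, one determinant can replace it. Choose feature maps $\varphi^-,\varphi^+:\mathcal X^l\to\mathbb R^m$ of norm at most one. Let $\sigma$ be the least singular value of

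$$\Sigma:=\bar{\mathbb E}\big[\varphi^-(X_0,\dots,X_{l-1})\,\varphi^+(X_l,\dots,X_{2l-1})^\top\big].$$

If $\rho(M)=m$, a nonsingular Hankel minor supplies features with $l=m$ and $\sigma>0$.

At time $k$, apply $\varphi^-$ to the preceding $l$ symbols of each episode and take the tensor product. Let $y_k$ be its projection onto the symmetric tensors, written in an orthonormal basis. Define $z_k$ in the same way from $\varphi^+$ and the $l$ symbols starting at $k$. Let $\Sigma_2$ be the restriction of $\Sigma\otimes\Sigma$ to symmetric tensors. Then $\bar Z:=\Sigma_2\otimes\Sigma_2^\top$ is a square matrix of size $Q=\binom{m+1}2^2$.

Fix integers $\Delta\ge2l$ and $n_0$. A *cell* is an interval $[k,k+3\Delta)$, and it provides the $Q\times Q$ matrix

$$Z=(y_{k+\Delta}\otimes z_{k+2\Delta})(z_{k+\Delta}\otimes y_{k+2\Delta})^\top.$$

A *block* consists of $Q$ consecutive groups of $n_0$ cells, and so has length $L_1=3\Delta Qn_0$. Tile the episodes by blocks. For block $b$, let row $i$ of $\hat Z_b$ be the average of row $i$ of $Z$ over group $i$. For a scalar $w$, define

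$$\hat g_{\det}:=\sum_{t<T}\psi_t\sum_{j=t}^{T-1}D_j\prod_{b\,\subseteq\,(t,j)}\big(1-w\det\hat Z_b\big).$$

A backward pass computes this with one determinant per block, in time linear in $T$ and polynomial in $m$, apart from evaluating features and scores. Let $t_{\rm mix}\ge1$ be an integer such that, for every $h\ge1$, the state is within $2^{-h}$ of $\mu$ in total variation after $ht_{\rm mix}$ steps from any start.

**Theorem 7.** *For every choice of its parameters, $\hat g_{\det}$ is unbiased throughout $\mathcal M_m$. Suppose also that $M\in\mathcal M_m$ is ergodic, that $\sigma>0$, and that*

$$n_0\ge(45Q)^2\sigma^{-8},\qquad\Delta\ge2l+t_{\rm mix}\lceil\log_2n_0\rceil,\qquad\tfrac12\le w\det\bar Z\le1.$$

*Then $\operatorname{Var}(\hat g_{\det})\le C\psi_{\max}^2L_1^3\,T$ for an absolute constant $C$.*

*Proof.* See Supplement F. □

With the smallest admissible $n_0$ and $\Delta$, the length $L_1$ is polynomial in $m$, $l$, $t_{\rm mix}$ and $1/\sigma$. The parameters may come from any independently learned model. Errors in that model affect the variance but cannot introduce bias.

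## 6. Discussion and Future Work

Nota et al. (2021) observed that an agent with an exact model may add redundant hidden states at no cost in bias. Our results describe what redundancy costs an agent that must be unbiased across a whole class of models. Under the conditions of Corollary 1, it costs nothing in the order of the variance until there is room for a second copy of the world. At that point it costs a full factor of $T$.

Several limitations remain. The construction relies on the same matrices acting at every timestep. The constant in Theorem 3 may be very large, and we do not know whether polynomial bounds are possible for $\rho<m<2\rho$. We have not run experiments.

Our criterion is also exact unbiasedness. In a rapidly mixing environment, truncating the return gives low variance at the price of a small bias, and our lower bounds do not apply to such estimators. Finding the best leading constant, and determining what a single episode allows, are natural next questions.

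## 7. Related Work

The closest work is that of Nota et al. (2021), whose Theorem 4 replaces the true model with an observationally equivalent one. Other hindsight baselines rely on inputs known to be exogenous (Mao et al., 2019), statistics that are independent of the action (Mesnard et al., 2021), return quantiles (Mesnard et al., 2023), or a counterfactual world model (Kim et al., 2026). In each case, exact unbiasedness depends on that ingredient being correct.

Regenerative estimators (Glynn, 1990; Marbach & Tsitsiklis, 2001) cut the return at a recognizable state. GPOMDP (Baxter & Bartlett, 2001) avoids this requirement by accepting bias. Cancelling two trajectories after they meet is the basis of unbiased Markov chain Monte Carlo (Glynn & Rhee, 2014; Jacob et al., 2020), which needs access to the states and a coupling of the transitions. Our episodes are independent and their states are never seen. Theorem 5 uses the randomized telescoping of Rhee & Glynn (2015), and Theorem 4 uses a second-order information bound in the style of Bhattacharyya (1946).

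Our algebraic tools come from the theory of polynomial identities (Drensky & Formanek, 2004). Encoding eigenvalue differences through powers of one matrix is Formanek's (1972) device, and Theorem 7 uses the Capelli identity. Procesi (2022) constructs related tensor polynomials that evaluate to multiples of the swap operator. Navascués & Vértesi (2018) use matrix identities to annihilate, cut and glue homogeneous matrix product states, and Schönhuth (2009) studies invariants of hidden Markov models. The Hankel matrices and features of Section 5 follow spectral learning (Hsu et al., 2012). To our knowledge, the factor-of-two threshold and the estimators attaining it are new.

## 8. Conclusions

We showed that unbiased hindsight in a finite, time-homogeneous POMDP does not require a model of the environment. Two episodes and a bound on the rank suffice. For ergodic, noisy POMDPs with fully supported initial distributions, the best achievable variance is linear in the horizon when this bound is less than twice the stationary rank, and quadratic otherwise.

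## References

Baxter, J. and Bartlett, P. L. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

Berstel, J. and Reutenauer, C. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

Bhattacharyya, A. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8:1–14, 1946.

Carlyle, J. W. and Paz, A. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5(1):26–40, 1971.

Drensky, V. and Formanek, E. *Polynomial Identity Rings*. Birkhäuser, 2004.

Formanek, E. Central polynomials for matrix rings. *Journal of Algebra*, 23:129–132, 1972.

Glynn, P. W. Likelihood ratio gradient estimation for stochastic systems. *Communications of the ACM*, 33(10):75–84, 1990.

Glynn, P. W. and Rhee, C.-H. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51A:377–389, 2014.

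Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480, 2012.

Jacob, P. E., O'Leary, J., and Atchadé, Y. F. Unbiased Markov chain Monte Carlo methods with couplings. *Journal of the Royal Statistical Society B*, 82(3):543–600, 2020.

Kim, J., Abbasov, T., Bynum, L. E. J., et al. Look back: Reinforcement learning with counterfactual world models. *arXiv:2611.29259*, 2026.

Kool, W., van Hoof, H., and Welling, M. Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*, 2019.

Mao, H., Venkatakrishnan, S. B., Schwarzkopf, M., and Alizadeh, M. Variance reduction for reinforcement learning in input-driven environments. In *ICLR*, 2019.

Marbach, P. and Tsitsiklis, J. N. Simulation-based optimization of Markov reward processes. *IEEE Transactions on Automatic Control*, 46(2):191–209, 2001.

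Mesnard, T., Weber, T., Viola, F., et al. Counterfactual credit assignment in model-free reinforcement learning. In *ICML*, 2021.

Mesnard, T., Chen, W., Saade, A., et al. Quantile credit assignment. In *ICML*, 2023.

Navascués, M. and Vértesi, T. Bond dimension witnesses and the structure of homogeneous matrix product states. *Quantum*, 2:50, 2018.

Nota, C., da Silva, B. C., and Thomas, P. S. Posterior value functions: Hindsight baselines for policy gradient methods. In *ICML*, 2021.

Procesi, C. A construction of swap or switch polynomials. *Advances in Mathematics*, 2022.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

Schönhuth, A. Equations for hidden Markov models. *arXiv:0901.3749*, 2009.

Singh, S., James, M. R., and Rudary, M. R. Predictive state representations: A new theory for modeling dynamical systems. In *UAI*, 2004.

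Sutton, R. S., McAllester, D. A., Singh, S. P., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. In *NeurIPS*, 1999.

# Supplemental Material

## A. Proof of Theorem 1

We multiply formal linear combinations of words by concatenation, and extend $u\mapsto N_u$ linearly. A probe is then an element $\sum F(u,v)\,u\otimes v$.

**Construction.** Let $\nu=\lfloor m/2\rfloor+1$. Then $2\nu>m$ and $\nu\le\rho\le m$, where $\rho=\rho(M)$. In commuting variables, expand

$$\Phi:=\prod_{1\le i<j\le\nu}(x_i-x_j)(x_i-y_j)(y_i-x_j)(y_i-y_j)=\sum_{a,b\in\mathbb N^\nu}\Phi_{ab}\,x^ay^b.$$

For each $i$ separately, $\Phi$ is unchanged by exchanging $x_i$ and $y_i$. Given any linear combinations of words $\mathsf q,\mathsf p_0,\dots,\mathsf p_\nu$, define

$$\mathsf w_a:=\mathsf p_0\,\mathsf q^{a_1}\,\mathsf p_1\cdots\mathsf q^{a_\nu}\,\mathsf p_\nu,\qquad F:=\sum_{a,b}\Phi_{ab}\;\mathsf w_a\otimes\mathsf w_b.$$

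**$F$ is an $m$-probe.** Let $d\le m$. We prove (1) with arbitrary complex $d\times d$ matrices $E$ and $Y_i$ in place of $N_{\mathsf q}$ and $N_{\mathsf p_i}$. By continuity, we may assume that $E$ is diagonalizable. Write $E=\sum_{s=1}^d\lambda_s\Pi_s$, where the $\Pi_s$ are the rank-one projections of an eigenbasis.

For a set $I=\{s,s'\}$ of two indices, let $\Pi_I=\Pi_s\otimes\Pi_{s'}+\Pi_{s'}\otimes\Pi_s$. For $I=\{s\}$, let $\Pi_I=\Pi_s\otimes\Pi_s$. Expanding every power of $E$ and using the symmetries of $\Phi$ gives

$$N_F=\sum_{I_1,\dots,I_\nu}\Phi(I_1,\dots,I_\nu)\;Y_0^{\otimes2}\,\Pi_{I_1}\,Y_1^{\otimes2}\cdots\Pi_{I_\nu}\,Y_\nu^{\otimes2}.$$

Here $\Phi$ is evaluated at $(x_i,y_i)=(\lambda_s,\lambda_{s'})$ for $I_i=\{s,s'\}$, allowing $s=s'$.

The coefficient vanishes unless the sets $I_i$ are pairwise disjoint. If they are disjoint, then one is a singleton, since $2\nu>d$. Every factor in the product commutes with the exchange of the two tensor factors, and so preserves antisymmetric tensors. The factor $\Pi_s\otimes\Pi_s$ annihilates them, because $\Pi_s$ has rank one. This proves (1).

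**A choice with nonzero mean.** Let $(\alpha,N_x,\omega)$ be a minimal representation of $\bar M$. By ergodicity, for all words $u,v$,

$$\alpha^\top N_uN_*^jN_v\omega\longrightarrow(\alpha^\top N_u\omega)(\alpha^\top N_v\omega)\qquad(j\to\infty).$$

By minimality, $N_*^j\to\omega\alpha^\top$. The span of the matrices $N_u$ is a closed algebra, so it contains every $N_v\omega\alpha^\top N_u$. By minimality again, it contains all $\rho\times\rho$ matrices. Words of length less than $\rho^2$ suffice to span it, because the span of words of length at most $j$ grows strictly with $j$ until it stabilizes.

Let $e_1,\dots,e_\rho$ be the standard basis. Using words of length less than $\rho^2$, we can arrange that

$$N_{\mathsf q}=\operatorname{diag}(1,\dots,\rho),\quad N_{\mathsf p_0}=\omega e_1^\top,\quad N_{\mathsf p_i}=e_ie_{i+1}^\top\ \ (0<i<\nu),\quad N_{\mathsf p_\nu}=e_\nu\alpha^\top.$$

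Since $\alpha^\top\omega=1$, we get $\alpha^\top N_{\mathsf w_a}\omega=\prod_ii^{a_i}$. The mean of $F$ is therefore the value of $\Phi$ at $x_i=y_i=i$, which is $\prod_{i<j}(i-j)^4>0$.

Finally, $\Phi$ has degree $2(\nu-1)$ in each variable. Every word in $F$ thus has length at most $m^2\big(\nu+1+2\nu(\nu-1)\big)\le2m^4$. □

## B. Proof of Theorem 3

In Supplements B–E, the constants $C<\infty$ and $\lambda\in(0,1)$ depend only on $M$, $\theta$ and $m$, and may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm and $\operatorname{sd}$ for the square root of the variance.

Let $\mathcal G_k$ be generated by the symbols before time $k$ and the states up to and including time $k$, in both episodes. Let $\mathcal G_{-1}$ be trivial, and set $\mathcal P_k=\mathbb E[\,\cdot\,|\mathcal G_{k+1}]-\mathbb E[\,\cdot\,|\mathcal G_k]$. Any function $\xi$ of the two episodes satisfies

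$$\operatorname{Var}(\xi)=\sum_{k=-1}^{T-1}\|\mathcal P_k\xi\|_2^2. \tag{4}$$

**Lemma 2.** *Let $M$ be ergodic, and let $\xi$ and $\xi_t$ be functions of the symbols. The following hold for any initial distributions of the two episodes.*

1. *If $\xi$ depends only on times at least $t+h$, where $h\ge1$, then $\|\mathbb E[\psi_t\xi]\|\le C\lambda^h\,\mathbb E|\xi|$.*
2. *If $\xi$ does not depend on the times in $[k,k+h)$, then $\|\mathcal P_k\xi\|_p\le C\lambda^h\|\xi\|_p$ for $p\in\{2,\infty\}$.*
3. *Suppose that $\xi_t$ depends only on a set of times $U_t\subseteq[0,T)$, that $\|\xi_t\|_2\le\delta$, and that each time lies in at most $A$ of the sets $U_t$. Then $\operatorname{sd}(\sum_t\xi_t)\le CA\delta\sqrt T$.*

*Proof.* The pair of states is a finite, irreducible, aperiodic chain. Its $h$-step transition probabilities are therefore within a factor $1\pm C\lambda^h$ of the stationary probabilities. Parts 1 and 2 are trivial for bounded $h$, so we may assume that this factor is at least $1/2$.

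For part 1, the law of the relevant symbols given $\mathcal G_{t+1}$ has density $1\pm C\lambda^h$ with respect to their stationary law. Hence

$$\big|\mathbb E[\xi|\mathcal G_{t+1}]-\bar{\mathbb E}\xi\big|\le C\lambda^h\,\bar{\mathbb E}|\xi|\le2C\lambda^h\,\mathbb E|\xi|.$$

The claim follows because $\psi_t$ is bounded and has mean zero.

For part 2, write $\xi=\xi(X^-,X^+)$, where $X^-$ precedes time $k$ and $X^+$ begins at time $k+h$. The same density bound holds for $X^+$ given either $\mathcal G_k$ or $\mathcal G_{k+1}$. Thus $|\mathcal P_k\xi|\le C\lambda^h\,\mathbb E\big[|\xi|\,\big|\,\mathcal G_k\big]$, and the claim follows.

For part 3, $\mathcal P_k\xi_t=0$ if $U_t$ has no element that is at least $k$. Otherwise, apply part 2 with $k+h$ equal to the first such element. At most $A$ indices $t$ share each value of $h$, so $\|\mathcal P_k\sum_t\xi_t\|_2\le CA\delta$. Now use (4). □

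**Step 1: the discounts decay.** Let $\vec\kappa$ be the mean of $\vec F$. By Theorem 1, $0<\|\vec\kappa\|\le1$.

Given the pair of states at the start of stage $i$, the law of $(f^{(1)}_{\tau,i},f^{(2)}_{\tau,i})$ does not depend on $\tau$ or on the earlier past. By the ergodic theorem, both averages converge in probability to $\vec\kappa$ as $i\to\infty$, from each of the finitely many pairs. By bounded convergence, the conditional eighth moment of the $i$th discount factor tends uniformly to $(1-\|\vec\kappa\|^2)^8<1$. Conditioning stage by stage gives

$$\|\Gamma_{\tau,i}\|_8\le C\lambda^i, \tag{5}$$

for all $\tau$ and all initial distributions.

**Step 2: the time shifts leave only boundary terms.** Let $\beta_j\in[-1,1]^{2L}$ list the rewards of both episodes at times $j-L,\dots,j-1$. For $0\le h\le L$,

$$\sum_{j=j_1}^{j_2-1}R_{j-h}=\sum_{j=j_1}^{j_2-1}R_j+\sum_{j=j_1-h}^{j_1-1}R_j-\sum_{j=j_2-h}^{j_2-1}R_j.$$

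Hence, for $k+L\le j_1\le j_2$,

$$\sum_{j=j_1}^{j_2-1}c_{k,j}=f_k\sum_{j=j_1}^{j_2-1}D_j+W_k(\beta_{j_1}-\beta_{j_2}).$$

The matrix $W_k$ depends only on the window starting at $k$, and its columns have norm at most one.

Let $W^{(2)}_{\tau,i}$ be the average of $W_k$ over the last $i$ windows of stage $i$. Define the row vector $w_{\tau,i}=\Gamma_{\tau,i-1}(f^{(1)}_{\tau,i})^\top W^{(2)}_{\tau,i}$. By (5), $\|w_{\tau,i}\|_8\le C\lambda^i$.

Let $i(j)$ count the stages with $\tau+\ell_i\le j$. Since $\Gamma_{\tau,i-1}\langle f^{(1)}_{\tau,i},f^{(2)}_{\tau,i}\rangle=\Gamma_{\tau,i-1}-\Gamma_{\tau,i}$, summing (2) gives

$$\sum_{j=j_1}^{j_2-1}D_{\tau,j}=\sum_{j=j_1}^{j_2-1}\Gamma_{\tau,i(j)}D_j+\sum_{i\ge1:\ \tau+\ell_i<j_2}w_{\tau,i}\big(\beta_{j_2}-\beta_{\max(j_1,\,\tau+\ell_i)}\big). \tag{6}$$

**Step 3: the advantage estimator.** Apply (6) with $(\tau,j_1,j_2)=(t+1,\,t,\,\min(t+2K,T))$. If $t+2K<T$, apply it also with $(t+K,\,t+2K,\,T)$. We obtain

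$$G_t-B_t=v_t\beta_T+\sum_{i\ge0}\zeta_{t,i}.$$

The term $v_t\beta_T$ collects the upper boundary terms with $j_2=T$. Thus $v_t$ is a sum of vectors $w_{\tau,i}$, with $\tau=t+K$ if $t+2K<T$ and $\tau=t+1$ otherwise. The variable $\zeta_{t,i}$ collects the remaining terms whose coefficient is $\Gamma_{\tau,i}$ or $w_{\tau,i}$. There are at most $C(i+1)$ of these, so

$$\|v_t\|_2\le C,\qquad\|\zeta_{t,i}\|_2\le C(i+1)\lambda^i.$$

Summing over $i$ proves the first claim of the theorem.

**Step 4: the gradient estimator.** The variable $\psi_t\zeta_{t,i}$ depends only on times in

$$t+\big([0,\ell_{i+1}]\ \cup\ [K,K+\ell_{i+1}]\ \cup\ [2K-L,2K)\big).$$

These sets are translates of one set of at most $C(i+1)^2$ integers. By part 3 of Lemma 2,

$$\operatorname{sd}\Big(\sum_i\sum_t\psi_t\zeta_{t,i}\Big)\le\sum_iC(i+1)^3\lambda^i\sqrt T\le C\sqrt T.$$

It remains to treat $\sum_t\psi_tv_t\beta_T$. Since $\beta_T$ is bounded, it suffices to bound $\|\sum_t\psi_tv_t\|_2$ with $v_t$ replaced by any one of its coordinates.

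The indices $t\ge T-2K$ contribute at most $CK$. For $t<t'<T-2K$, the product $v_t\psi_{t'}v_{t'}$ has bounded $L^1$ norm and depends only on times at least $t+\min(t'-t,K)$. By part 1 of Lemma 2,

$$\Big\|\sum_{t<T-2K}\psi_tv_t\Big\|_2^2\le CT+C\sum_{t<t'}\lambda^{\min(t'-t,K)}\le C(T+T^2\lambda^K)\le CT.$$

Therefore $\operatorname{Var}(\hat g)\le CT$. □

**The leave-one-out bound in Corollary 1.** Let $\xi=\sum_t\psi_t(G_t-G'_t)$. Then

$$\mathcal P_k\xi=\Big(\sum_{t<k}\psi_t\Big)\sum_{j\ge k}\mathcal P_kD_j+\sum_{t\ge k}\mathcal P_k\big[\psi_t(G_t-G'_t)\big].$$

The scores are martingale differences, so their sum has $L^2$ norm at most $C\sqrt T$. By part 2 of Lemma 2, $\sum_{j\ge k}\mathcal P_kD_j$ is bounded. Since $G_t-G'_t$ has mean zero, part 3 gives $\|G_t-G'_t\|_2\le C\sqrt T$. Part 2 then bounds the last sum by $C\sqrt T$ in $L^2$. By (4), $\operatorname{Var}(\xi)\le CT^2$. □

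## C. Proof of Theorem 4

Choose $\zeta:\mathcal R\to\mathbb R$ with $\sum_r\zeta(r)=0$ and $\sum_rr\zeta(r)=1$. Let $\chi_k=\zeta(R_k)/p(R_k|S_k,A_k)$. Given all states and actions, the variables $\chi_k$ are independent and bounded, with mean zero. Take a minimal representation of $M$, and for $x=(o,a,r)$ put

$$\dot N_x=\zeta(r)\sum_{r'}N_{(o,a,r')}.$$

For a fixed function $\phi$ on $\mathcal O\times\mathcal A$, write $\phi_t=\phi(O_t,A_t)$. We will eventually take $\phi$ to be a coordinate of the score at the given $\theta$, say the first, that is not identically zero. For this choice, the $\phi_t$ are martingale differences, and

$$\partial_{\theta_1}\mathbb E[\phi_t]=\mathbb E\Big[\phi_t\sum_{j\le t}\phi_j\Big]=\mathbb E[\phi_t^2]\longrightarrow\bar{\mathbb E}[\phi_0^2]>0. \tag{7}$$

The function $\phi$ is held fixed in this derivative.

**Part 1.** For small $|\eta|$, replace the reward distribution by $p(r|s,a)+\eta\phi(o,a)\zeta(r)$. The new POMDP is ergodic and is represented by the matrices $N_x+\eta\phi(x)\dot N_x$. This is immediate in the representation by states. It transfers to any representation, because expanding the product expresses each new word probability as a fixed linear combination of old ones. Hence the new POMDP lies in $\mathcal M_m$.

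Its objective is $J+\eta\sum_t\mathbb E[\phi_t]$. Its likelihood ratio on states, actions and rewards is $\prod_k(1+\eta\phi_k\chi_k)$. Let $\Xi$ be the sum of $\sum_k\phi_k\chi_k$ over the $n$ episodes. Comparing coefficients of $\eta$ in the unbiasedness condition gives

$$\mathbb E[\tilde g_1\Xi]=\sum_t\partial_{\theta_1}\mathbb E[\phi_t].$$

By (7), the right side is at least a positive constant times $T$ for large $T$. Also, $\mathbb E[\Xi]=0$ and $\mathbb E[\Xi^2]\le CnT$. The Cauchy–Schwarz inequality proves the claim.

**Part 2.** Assume first that $\phi>0$. Add a hidden bit $b_t$, with $b_0=0$. After step $t$, the bit changes from $0$ to $1$ with probability $\epsilon\phi_t$, and from $1$ to $0$ with probability $\delta$. Rewards have distribution $p(r|s,a)+\eta b_t\zeta(r)$, and the original states evolve as before.

For small $\epsilon>0$, small $|\eta|$ and $\delta\in(0,1)$, this is an ergodic POMDP. By the same transfer argument, it has the representation

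$$\begin{pmatrix}\alpha\\0\end{pmatrix},\qquad\begin{pmatrix}(1-\epsilon\phi(x))N_x&\epsilon\phi(x)N_x\\ \delta(N_x+\eta\dot N_x)&(1-\delta)(N_x+\eta\dot N_x)\end{pmatrix},\qquad\begin{pmatrix}\omega\\\omega\end{pmatrix}.$$

Its rank is at most $2\operatorname{rk}(M)\le m$, so $\tilde g$ is unbiased in it. Both sides of the unbiasedness condition are polynomials in $(\epsilon,\eta,\delta)$. They agree on an open set, so they agree identically, and we may set $\delta=0$.

At $\delta=0$, given the original states and actions, $b_k=1$ with probability $1-\prod_{t<k}(1-\epsilon\phi_t)$. The likelihood ratio of one episode is the average of $\prod_k(1+\eta b_k\chi_k)$ over the bits. It equals one when $\epsilon=0$ or $\eta=0$, and its coefficient of $\epsilon\eta$ is

$$\sum_k\chi_k\sum_{t<k}\phi_t.$$

Let $\Xi$ now be the sum of this quantity over the $n$ episodes. The objective is $J+\eta\sum_k\Pr(b_k=1)$. Comparing coefficients of $\epsilon\eta$ gives

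$$\mathbb E[\tilde g_1\Xi]=\sum_{t<T}(T-1-t)\,\partial_{\theta_1}\mathbb E[\phi_t]. \tag{8}$$

Both sides of (8) are linear in $\phi$, and every function is a difference of positive functions. So (8) also holds for the score coordinate. By (7), its right side is then at least a positive constant times $T^2$ for large $T$. Moreover, $\mathbb E[\Xi]=0$ and

$$\mathbb E[\Xi^2]\le Cn\sum_k\mathbb E\Big[\Big(\sum_{t<k}\phi_t\Big)^2\Big]\le CnT^2.$$

The Cauchy–Schwarz inequality proves the claim.

**Part 3.** Apply part 2 to $\bar M$, treating its initial distribution as fixed. Let $c_0=\min_sd_0(s)/\mu(s)>0$. The law of $n$ episodes in $M$ dominates $c_0^n$ times their law in $\bar M$. Hence $\operatorname{Var}_M(\tilde g)\ge c_0^n\operatorname{Var}_{\bar M}(\tilde g)$, which gives the claim after decreasing $c$. □

## D. Proof of Theorem 5

Define $J_n=n^{-2}\sum_{j_1,j_2<n}\mathbb E[R_{j_1+j_2}]$. By part 1 of Lemma 2 and dominated convergence,

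$$\nabla\mathbb E[R_j]=\sum_{t\le j}\mathbb E[\psi_tR_j]\longrightarrow\sum_{h\ge0}\bar{\mathbb E}[\psi_0R_h].$$

The limit equals $\nabla\bar J$ by the average-reward policy gradient theorem (Sutton et al., 1999). Hence $\nabla J_n\to\nabla\bar J$.

For a given $n$, draw $h$ from $\{0,n,2n\}$ with probabilities $\frac14,\frac12,\frac14$. Run one episode for $h+2n$ steps and another for $2n$ steps. Let $\Psi$ be the sum of all their scores. Delete the first $h$ steps of the first episode, and compute

$$\hat\delta_n:=\frac1{n^2}\sum_{j_1<n}\ \sum_{j=j_1}^{j_1+n-1}D_{0,j}.$$

A uniform integer in $[0,2n)$ is a uniform integer in $[0,n)$ plus $n$ times a fair bit. Together with Lemma 1, this gives $\mathbb E[\hat\delta_n]=J_{2n}-J_n$ for every $\theta$. The function $\hat\delta_n$ does not involve $\theta$, and its expectation is a finite sum. Differentiating gives

$$\mathbb E[\hat\delta_n\Psi]=\nabla J_{2n}-\nabla J_n.$$

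To bound $\hat\delta_n$, condition on $h$ and sum (6) over $j_1<n$, with $\tau=0$ and $j_2=j_1+n$. The term $\Gamma_{0,i(j)}D_j$ occurs at most $j+1$ times. By (5), these terms have total $L^4$ norm at most $C$.

The vector multiplying $w_{0,i}$ differs by at most $C\ell_i$ from

$$\sum_{L\le j_1<n}(\beta_{j_1+n}-\beta_{j_1}).$$

This sum has bounded mean, since $|\mathbb E[R_j]-\bar J|\le C\lambda^j$. Its martingale differences are bounded, by part 2 of Lemma 2. By Azuma's inequality, its $L^8$ norm is at most $C\sqrt n$. Hölder's inequality now gives

$$n^2\|\hat\delta_n\|_4\le C+\sum_iC\lambda^i(\sqrt n+\ell_i)\le C\sqrt n.$$

Also $\|\Psi\|_4\le C\sqrt n$, so $\|\hat\delta_n\Psi\|_2\le C/n$.

Finally, draw a level $k\ge0$ with probability $p_k\propto2^{-3k/2}$ and set $n=2^k$. Return $\psi'_0R'_0+\hat\delta_n\Psi/p_k$. Its variance is finite because $\sum_k4^{-k}/p_k<\infty$. Its mean is the absolutely convergent sum

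$$\nabla J_1+\sum_k(\nabla J_{2^{k+1}}-\nabla J_{2^k})=\nabla\bar J.$$

The expected number of steps is at most $\sum_k6\cdot2^kp_k<\infty$. □

## E. Proof of Theorem 6

Let $l=\lfloor\ln\ln n\rfloor$, and compute frequencies over the first $n-2l$ starting times. By part 3 of Lemma 2, each entry has standard deviation at most $Cl/\sqrt n$. Its mean is within $C/n$ of $\overline{\Pr}(uv)$. The number of entries is polylogarithmic in $n$. With probability tending to one, the error in operator norm is therefore less than $n^{-1/4}$.

The corresponding submatrix of the stationary Hankel matrix has rank at most $\rho$. Its $\rho$th singular value is nondecreasing in $l$ and eventually positive. By Weyl's inequality, $\hat\rho=\rho$ with probability tending to one. On this event, $m=2\rho-1\ge\operatorname{rk}(M)$. □

## F. Proof of Theorem 7

**Unbiasedness.** View $\det\hat Z_b$ as a probe on pairs of words of length $L_1$. By multilinearity in the rows, it is an average of terms that use one cell from each group.

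In a cell, the column factor $z_{k+\Delta}\otimes y_{k+2\Delta}$ depends only on the middle third. Each coordinate of the row factor is a product of functions of the outer thirds. The operator $N_F$ of each term therefore has the form

$$\sum_\varsigma\operatorname{sgn}(\varsigma)\;Y_0\,U_{\varsigma(1)}\,Y_1\cdots U_{\varsigma(Q)}\,Y_Q. \tag{9}$$

Here $\varsigma$ ranges over permutations, $U_j$ is the operator of the $j$th coordinate of the column factor, and the $Y_i$ are the operators of the stretches outside the chosen middle thirds.

All these functions are symmetric in the two episodes, so their operators preserve antisymmetric tensors. Restricted to those tensors, $U_1,\dots,U_Q$ lie in a space of dimension at most $\binom m2^2<Q$. They are linearly dependent, so the alternating expression (9) vanishes there. Thus $\det\hat Z_b$ is an $m$-probe.

Its words all have the same length. The proof of Lemma 1 therefore shows that $D_j\det\hat Z_b$ has mean zero given the symbols before block $b$, for every $j$ after the block. Removing the factors $1-w\det\hat Z_b$ one at a time, from last to first, shows that $\hat g_{\det}$ has the same mean as the leave-one-out estimator.

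**Contraction.** Condition on the past at the start of a cell. Consider the two windows of length $2l$ centered at $k+\Delta$ and $k+2\Delta$. Each is preceded by a gap of at least $t_{\rm mix}\lceil\log_2n_0\rceil$ steps. Their joint law in both episodes is thus within $4/n_0$, in total variation, of the law of independent stationary windows. Under the latter law, $Z$ has mean $\bar Z$.

The rows of $Z$ have norm at most one, so each conditional row mean is within $8/n_0$ of the corresponding row of $\bar Z$. By orthogonality of martingale differences, row $i$ of $\hat Z_b-\bar Z$ has $L^2$ norm at most $9/\sqrt{n_0}$, given the past at the start of group $i$.

We have $\|\bar Z^{-1}\|\le\sigma^{-4}$. Row $i$ of $\hat Z_b\bar Z^{-1}$ is therefore $e_i^\top+\varepsilon_i$, where $\varepsilon_i$ has conditional $L^2$ norm at most $1/(5Q)$. By multilinearity and Hadamard's inequality,

$$\left|\frac{\det\hat Z_b}{\det\bar Z}-1\right|\le\sum_{\emptyset\ne I\subseteq\{1,\dots,Q\}}\ \prod_{i\in I}\|\varepsilon_i\|.$$

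Conditioning group by group bounds the $L^2$ norm of the right side by $(1+\frac1{5Q})^Q-1<\frac14$. Hence, given the past at the start of the block,

$$\|1-w\det\hat Z_b\|_2\le1-\tfrac34\,w\det\bar Z\le\tfrac58.$$

**Variance.** Here $C$ denotes an absolute constant. Let $\xi_{t,h}$ be the term of $\hat g_{\det}$ with $j=t+h$. It depends only on times in $[t,t+h]$, and it contains at least $h/L_1-2$ discount factors. Its $L^2$ norm given $\mathcal G_t$ is thus at most

$$\delta_h:=2\psi_{\max}(5/8)^{h/L_1-2}.$$

For $t'>t+h$, the conditional mean $\mathbb E[\xi_{t',h}|\mathcal G_{t'}]$ is a function of the pair of states at time $t'$, with norm at most $\delta_h$. Therefore

$$|\operatorname{Cov}(\xi_{t,h},\xi_{t',h})|\le C\delta_h^2\,2^{-(t'-t-h)/t_{\rm mix}}.$$

For $|t'-t|\le h$, the covariance is at most $\delta_h^2$ in absolute value. It follows that $\operatorname{sd}(\sum_t\xi_{t,h})\le C\delta_h\sqrt{T(h+t_{\rm mix})}$. Summing over $h$ and using $t_{\rm mix}\le L_1$ gives

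$$\operatorname{sd}(\hat g_{\det})\le C\psi_{\max}L_1^{3/2}\sqrt T.\qquad\square$$
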